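# Between the Polyhedral and the Eigenvalue Bound: Max-Cut of Random Regular Graphs at Level $n^\alpha$

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study two upper bounds on the max-cut which inspect $k$ vertices at a time: the Sherali–Adams linear program $\sigma_k$, and the bound $\varphi_k$ which asks that all $k\times k$ principal submatrices be positive semidefinite. Fix $d=q+1\ge3$ and $0<\alpha<1$, and let $k=\lfloor n^\alpha\rfloor$. We prove that for a random $d$-regular graph with $n$ vertices and $m$ edges, $\varphi_k/m$ converges in probability to $(1+\theta)/2$, where
$$\theta=\frac{q^{1/(1+\alpha)}+q^{\alpha/(1+\alpha)}}{q+1},$$
and that $\sigma_k/m-\frac12$ lies asymptotically between $\theta/\pi$ and $\theta/2$. This determines, up to a factor $\pi/2$ in the excess over $\frac12$, what each polynomial level of the Sherali–Adams hierarchy certifies about a random regular graph. The upper estimates hold for all non-bipartite Ramanujan graphs.

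We also show that large girth alone makes $\sigma_k$ large. Hence explicit Ramanujan graphs have integrality ratio close to 2 at a polynomial level.

## 1. The max-cut problem and local bounds

Let $G=(V,E)$ be a graph with $n$ vertices, $m$ edges and nonnegative edge weights $w_{uv}$. The weights equal one unless we say otherwise. We write $mc(G)$ for the largest weight of a cut. Let $k\ge2$.

A *$k$-local distribution* is a family of probability distributions on $\{\pm1\}^S$, one for each $S\subseteq V$ with $|S|\le k$, whose marginals agree on common subsets. The *Sherali–Adams bound* [20] is
$$\sigma_k(G)=\max\sum_{uv\in E}w_{uv}\Pr(x_u\ne x_v),$$
with the maximum over all $k$-local distributions. It is the value of a linear program of size $n^{O(k)}$.

A symmetric matrix is *$k$-positive* if its principal submatrices of order at most $k$ are positive semidefinite (see [4]). We put
$$\varphi_k(G)=\max\sum_{uv\in E}w_{uv}\frac{1-X_{uv}}2,$$
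with the maximum over all $k$-positive $X$ with unit diagonal.

Thus $\sigma_3$ is the optimum over the metric polytope, and $\varphi_n$ is the eigenvalue bound of Delorme and Poljak ([8], [19]). The two hierarchies are linked by the rounding of Goemans and Williamson [12], applied locally as in [7].

**Lemma 1.** *We have $mc(G)\le\sigma_k(G)\le\varphi_k(G)$. If $X$ is $k$-positive with unit diagonal, then $\sigma_k(G)\ge\frac1\pi\sum_{uv\in E}w_{uv}\arccos X_{uv}$.*

**Proof.** A cut defines a $k$-local distribution, and the correlations $\mathbb E\,x_ux_v$ of a $k$-local distribution form a $k$-positive matrix. Given $X$, assign to $S$ the signs of a centered Gaussian vector with covariance $(X_{uv})_{u,v\in S}$. These distributions are consistent, and they separate $u$ from $v$ with probability $\frac1\pi\arccos X_{uv}$. ∎

Poljak [18] compared the polyhedral bound $\sigma_3$ with the eigenvalue bound on $d$-regular Ramanujan graphs of large girth. There the first is $(1-o(1))m$, while the second is at most $(\frac12+\sqrt{d-1}/d)m$. We ask what happens between these two values as $k$ grows.

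Throughout the paper $d\ge3$ is fixed, $q=d-1$, and
$$\theta(\alpha)=\frac{q^{1/(1+\alpha)}+q^{\alpha/(1+\alpha)}}{d}.$$
A *random $d$-regular graph* is uniform among the simple $d$-regular graphs on $V$, with $dn$ even. The abbreviation *whp* means with probability tending to one as $n\to\infty$. Our main result is the following.

**Theorem 2.** *Fix $0<\alpha<1$ and $\varepsilon>0$. Let $k=\lfloor n^\alpha\rfloor$ and $\theta=\theta(\alpha)$. A random $d$-regular graph $G$ satisfies whp*
$$\left|\frac{\varphi_k(G)}m-\frac{1+\theta}2\right|\le\varepsilon
\qquad\text{and}\qquad
\frac12+\frac{\arcsin\theta}\pi-\varepsilon\le\frac{\sigma_k(G)}m\le\frac{1+\theta}2+\varepsilon .$$

The function $\theta$ decreases strictly from $\theta(0)=1$ to $\theta(1)=2\sqrt q/d$, so it joins the two values in Poljak's example. The number $d\,\theta(\alpha)$ is also the norm of the adjacency operator of the $d$-regular tree on $\ell^{1+\alpha}$. Since $\frac23q^{-\alpha/(1+\alpha)}\le\theta<2q^{-\alpha/(1+\alpha)}$, we get

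**Corollary 3.** *Under the same assumptions, whp*
$$\tfrac15\,q^{-\alpha/(1+\alpha)}\le\frac{\sigma_k(G)}m-\frac12\le q^{-\alpha/(1+\alpha)}.$$
*In particular, let $0<\eta<\frac12$, and let $d$ be large in terms of $\alpha$ and $\eta$. Then whp level $n^\alpha$ certifies $mc(G)\le(\frac12+d^{-\eta})m$ if $\alpha>\eta/(1-\eta)$, and whp it does not if $\alpha<\eta/(1-\eta)$.* ∎

We now review the earlier work. Fernandez de la Vega and Kenyon-Mathieu [9] showed that $\sigma_k/mc$ can be close to 2 for every fixed $k$. Charikar, Makarychev and Makarychev [7] obtained the ratio $2-\varepsilon$ for $k=n^{\alpha}$ with a small $\alpha=\alpha(\varepsilon)$, using slightly modified sparse random graphs.

In the other direction, O'Donnell and Schramm [17] proved that level $\exp(c\log n/\log d)$ certifies a bound $(\frac12+2^{-\Omega(c)})m$ on graphs with nearly optimal spectral gap. Hopkins, Schramm and Trevisan [13] showed that level $n^\alpha$ has ratio bounded away from 2 on all graphs. For recent work on refutation by this hierarchy see [15]. As far as we know, the exponent for random regular graphs had been located only up to a constant factor.

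Section 2 treats graphs of large girth. Section 3 proves the upper estimates of Theorem 2, and Sections 4 and 5 prove the lower ones. The method of [7] follows correlations along paths much shorter than the diameter. The sharp exponent requires walks of length $(1+\alpha)\log_qn$, and a typical pair of vertices is joined by about $n^\alpha$ of these. We control such walks by a new mixing inequality (Theorem 14), and then obtain positivity from a maximum principle (Theorem 15).

## 2. Graphs of large girth

Let $A$ be the adjacency matrix of a graph and $D$ its diagonal matrix of degrees. Let $A_t(u,v)$ count the non-backtracking walks with $t$ edges from $u$ to $v$. Then $A_0=I$, $A_1=A$, $A_2=A^2-D$, and $A_{t+1}=AA_t-(D-I)A_{t-1}$ for $t\ge2$. This gives the identity underlying the Ihara–Bass formula [3],
$$\bigl(I-zA+z^2(D-I)\bigr)\sum_{t\ge0}z^tA_t=(1-z^2)I. \tag{1}$$

The matrix in the next proof is essentially that of [7]. Its local positivity was derived there from the sparsity of small subgraphs of a random graph. We show that girth suffices.

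**Theorem 4.** *Let $L\ge1$ be an integer and $G$ a nonnegatively weighted graph of girth greater than $2L$. Then, for every $k\ge2$,*
$$\sigma_k(G)\ge\Bigl(\frac12+\frac1\pi\arcsin\bigl((k^2L)^{-4/L}\bigr)\Bigr)\sum_{e\in E}w_e .$$

**Proof.** Put $K=k^2L$ and $\rho=K^{-3/L}$. Let $X_{uv}=(-\rho)^{\operatorname{dist}(u,v)}$ if $\operatorname{dist}(u,v)\le L$, and $X_{uv}=0$ otherwise. Given $S$ with $|S|\le k$, let $H$ consist of $S$ and all paths of length at most $L$ between its vertices. By the girth assumption, two vertices are joined by at most one non-backtracking walk of length at most $L$. So $H$ has at most $K$ vertices, and at most $K^{j+1}$ non-backtracking walks of $H$ with length in $(jL,(j+1)L]$ start at a given vertex.

Consequently the series $F(z)=\sum_tz^tA_t(H)$ converges uniformly for $-\rho\le z\le0$. The matrix $F(z)$ is symmetric, it is invertible by (1), and $F(0)=I$. By continuity $F(-\rho)$ is positive definite.

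On $S\times S$ the terms with $t\le L$ add up to $X$. The remaining terms have absolute row sums at most $\sum_{j\ge1}K^{j+1}\rho^{jL}\le2/K$. Hence $(X+\frac2KI)/(1+\frac2K)$ is $k$-positive with unit diagonal. Since $1+2/K\le K^{1/L}$, its entries on the edges are at most $-K^{-4/L}$. Apply Lemma 1. ∎

For every prime $q\equiv1\pmod4$, Lubotzky, Phillips and Sarnak [16] construct infinitely many non-bipartite $(q+1)$-regular graphs of girth at least $\frac23\log_qn$ whose nontrivial eigenvalues have modulus at most $2\sqrt q$. These graphs have $mc(G)\le(\frac12+\sqrt q/d)m$. Taking first $q$ large and then $\alpha$ small, we get

**Corollary 5.** *For fixed $q$ and $0<\alpha<1$, these graphs satisfy $\sigma_k(G)/m\ge\frac12+\frac1\pi\arcsin(q^{-24\alpha})-o(1)$ with $k=\lfloor n^\alpha\rfloor$. Hence for every $\varepsilon>0$ there are $\alpha>0$ and an explicit infinite family of graphs with $\sigma_k(G)/mc(G)\ge2-\varepsilon$.* ∎

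## 3. An upper bound from eigenvalues

We write $J$ for the all-ones matrix, $\Pi=I-J/n$, and $\|\cdot\|_F$ for the Frobenius norm. The idea that a local solution is almost nonnegative on suitable squares comes from [17]. We use it in the following form.

**Lemma 6.** *If $Y$ is $j$-positive, $j\ge2$, and $Y_{vv}\le1$ for all $v$, then $f^TYf\ge-\|f\|_1^2/(j-1)$ for every $f$.*

**Proof.** Let $\|f\|_1=1$. Let $g$ be a sum of $j$ independent vectors, each equal to $\operatorname{sgn}(f_v)e_v$ with probability $|f_v|$. Then $0\le\mathbb E\,g^TYg\le j+j(j-1)f^TYf$. ∎

The next lemma is a matrix version of the conditioning step used in [2] and [13].

**Lemma 7.** *Let $X$ be $k$-positive with unit diagonal, $k\ge4$, and let $j=\lfloor k/2\rfloor$. Then $X=Y+Z$, where $Z$ is positive semidefinite, $Y$ is $j$-positive, and $\|Y\|_F^2\le n^2/j$.*

**Proof.** Start with $Y=X$. While $\|Y\|_F^2>n^2/j$, choose a column $y=Ye_v$ with $\|y\|_2^2>n/j$, and replace $Y$ by $Y-yy^T/Y_{vv}$. Here $0<Y_{vv}\le1$, by 2-positivity and because diagonal entries never increase. This Schur complement turns an $i$-positive matrix into an $(i-1)$-positive one, and lowers the trace by more than $n/j$. So the process stops after fewer than $j$ steps. ∎

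**Theorem 8.** *Fix $0<\alpha<1$ and let $k=\lfloor n^\alpha\rfloor$. For every sequence of $d$-regular graphs in which all eigenvalues but one have modulus at most $2\sqrt q+o(1)$, we have $\varphi_k(G)/m\le(1+\theta(\alpha))/2+o(1)$.*

**Proof.** Fix $\zeta$ with $q^{1/(1+\alpha)}<\zeta<q$, and let $\mu=\zeta+q/\zeta$. As $\zeta$ decreases to its lower limit, $\mu$ tends to $d\,\theta(\alpha)$. So it suffices to prove
$$\operatorname{tr}X(\mu I+A)\ge-o(n) \tag{2}$$
for all $k$-positive $X$ with unit diagonal.

Write $X=Y+Z$ as in Lemma 7. The contribution of $Z$ to (2) is nonnegative for large $n$, since $\mu>2\sqrt q$. Also $|\operatorname{tr}(YJ/n)|\le\|Y\|_F=o(n)$. Put $\hat A=A/(2\sqrt q)$, and for a polynomial $p(y)$ define
$$\mathcal L(p)=\tfrac1n\operatorname{tr}\bigl(Y\,\Pi\,p(\hat A)\bigr).$$
Let $e^\kappa=\zeta/\sqrt q$ and $y_0=\cosh\kappa=\mu/(2\sqrt q)$. It remains to show that $\mathcal L(y_0+y)\ge-o(1)$.

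Let $|p|$ be the largest $\ell^1$ norm of a column of $p(\hat A)$. Lemma 6, applied to the columns of $\Pi p(\hat A)$, and the Cauchy–Schwarz inequality give
$$\mathcal L(p^2)\ge-O(|p|^2/k),\qquad |\mathcal L(p)|\le O\bigl(\sqrt{n/k}\bigr)\max_{|y|\le1+o(1)}|p(y)|. \tag{3}$$
Put $F=y_0^2-y^2$. Since $2y_0(y_0+y)=F+(y_0+y)^2$, we only need $\mathcal L(F)\ge-o(1)$.

Let $U_j$ be the Chebyshev polynomials of the second kind, and let $W_j=U_{j-1}^2$. Then $W_0=0$, $W_1=1$, and $W_{j+1}+W_{j-1}=(4y^2-2)W_j+2$. Therefore $D_j=W_j(y_0)-W_j(y)$ satisfies $D_0=D_1=0$ and
$$D_{j+1}+D_{j-1}=2\cosh(2\kappa)D_j+4FW_j .$$
Solving this recurrence and multiplying by $F/W_M(y_0)$, we obtain
$$F=\frac{FW_M}{W_M(y_0)}+\sum_{j=1}^{M-1}\frac{4\sinh(2(M-j)\kappa)}{W_M(y_0)\sinh2\kappa}\,(FU_{j-1})^2. \tag{4}$$

The number $W_M(y_0)$ has order $e^{2M\kappa}$, so the $j$-th coefficient in (4) is positive and $O(e^{-2j\kappa})$. By (1) we have $q^{j/2}U_j(\hat A)=A_j+A_{j-2}+\cdots$, whence $|FU_{j-1}|=O(q^{j/2})$.

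Take $M=\lfloor\frac{1+\alpha}2\log_qn\rfloor$. Then $q^{2M}$ has order $nk$, and $\zeta^{2M}$ has order $n^{1+\gamma}$ for some $\gamma>0$. Moreover $W_M(y)\le n^{o(1)}$ for $|y|\le1+o(1)$. Now (3) and (4) yield
$$\mathcal L(F)\ge-n^{o(1)}\sqrt{\frac nk}\,\frac{q^M}{\zeta^{2M}}-O\Bigl(\frac Mk\cdot\frac{q^{2M}}{\zeta^{2M}}\Bigr)\ge-n^{-\gamma+o(1)}.\qquad∎$$

## 4. Non-backtracking walks in random regular graphs

We use the pairing model [5]. Let $\Omega=V\times\{1,\dots,d\}$ be the set of half-edges. A *pairing* is an involution $Q$ of $\Omega$ without fixed points; we also regard it as a permutation matrix. A uniform pairing gives a simple graph with probability bounded away from zero, and conditionally on this event the graph is uniform. Statements made whp refer to this conditional distribution.

We identify $x\in\Omega$ with the *arc* from the vertex of $x$ (its tail) to the vertex of $Qx$ (its head). Thus $Qx$ is the reversed arc. Write $x\sim y$ if $x,y$ are distinct half-edges at the same vertex. Let $N$ be the matrix of this relation, and put $B=QN$. The arc $y$ is a *successor* of $x$ if $B(x,y)=1$. A *$t$-step walk* is a sequence of arcs $x_0,\dots,x_t$, each a successor of the previous one. Put
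$$B_t=B^t-\frac{q^t}{dn}J,\qquad\omega_t=\sqrt{q^t/n}.$$
In this section the index $t$ always satisfies $0\le t\le2\log_qn$.

Define $P:\mathbb R^V\to\mathbb R^\Omega$ by $(Pf)(x)=f(\text{tail of }x)$. Then
$$B^T=QBQ,\qquad B_{t+1}=BB_t=B_tB,\qquad A_{t+1}\Pi=P^TB_tQP. \tag{5}$$

We need Friedman's theorem [10] with a polynomial bound on the probability.

**Theorem 9.** ([6], [14]) *For every $\varepsilon>0$, with probability $1-O(n^{-1/2})$ all eigenvalues but one of a random $d$-regular graph have modulus at most $2\sqrt q+\varepsilon$.* ∎

**Corollary 10.** *For every $\varepsilon>0$, a random $d$-regular graph satisfies with probability $1-O(n^{-1/2})$*
$$\|B_t\|\le n^\varepsilon q^{t/2}\quad\text{for all }t. \tag{6}$$

**Proof.** Let $u$ run over an orthogonal eigenbasis of $A$. The spaces spanned by $Pu$ and $QPu$ are mutually orthogonal and invariant under $B$. If $Au=\mu u$, then $B^2-\mu B+qI=0$ on the corresponding space. So $B^t$ has norm $O((t+1)\zeta^t)$ there, where $\zeta$ is the largest modulus of a root of $z^2-\mu z+q$. On the orthogonal complement of all these spaces $B=-Q$. Apply Theorem 9 with a sufficiently small error term. ∎

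Our basic tool compares two pairings. Related switchings are used in [14]. Let $x'\notin\{x,Qx\}$, let $Q'$ be $Q$ conjugated by the transposition $(x\,x')$, and let $B'=Q'N$. Then $Q'x'=Qx$ and $Q'x=Qx'$, and the two pairings agree outside
$$\Delta=\{x,x',Qx,Qx'\}.$$
Row $x$ of $B$ equals row $x'$ of $B'$. Further, $B'B^{t-1}-B'^t=\sum_{s=1}^{t-1}B'^s(I-Q'Q)B^{t-s}$, and $I-Q'Q$ annihilates $J$ on both sides. Hence, for $t\ge1$ and every vector $g$,
$$(B_tg)(x)=(B'_tg)(x')+\sum_{s=1}^{t-1}\sum_{z\in\Delta}B'_s(x',z)\bigl[(B_{t-s}g)(z)-(B_{t-s}g)(QQ'z)\bigr]. \tag{7}$$

By (6), a typical entry of $B_t$ is not much larger than $\omega_t$. We first show the same for the entries which count closed walks.

**Lemma 11.** *For every $\varepsilon>0$, whp*
$$\sum_{x\in\Omega}\bigl(|B_t(x,x)|+|B_t(x,Qx)|\bigr)\le n^{1+\varepsilon}\omega_t\quad\text{for all }t\ge1. \tag{8}$$

**Proof.** Let $Q$ be a uniform pairing. Let $\mathcal G$ be the set of simple pairings which satisfy (6) with $\eta=\varepsilon/4$ in place of $\varepsilon$. We claim that for fixed $x\sim y$,
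$$\mathbb E\bigl[\,|B_t(x,Qy)|\;1_{Q\in\mathcal G}\bigr]\le n^{2\eta}\omega_t. \tag{9}$$
This is clear for $t=0$, so let $t\ge1$.

Choose $x'\in\Omega$ uniformly and form $Q'$. Then $Q'$ is uniform and independent of $x'$. If $Q$ is simple, then $Q'$ is simple except for $O(1)$ choices of $x'$. Consider the event that $Q\in\mathcal G$ but either $Q'\notin\mathcal G$ or $x'\in\{x,Qx,y,Qy\}$. It has probability $O(n^{-1/2})$, so by (6) it contributes $O(n^\eta\omega_t)$ to (9).

In the remaining case $Q,Q'\in\mathcal G$ and $Q'y=Qy$. Apply (7) to $g=e_{Qy}$. The first term is $B'_t(x',Q'y)$. It contributes at most $n^\eta\omega_t$, by (6) and independence.

There remain $O(\log n)$ products $B'_s(x',z)B_{t-s}(z',Qy)$ with $z,z'\in\Delta$. Note that $B_{t-s}(z',Qy)=B_{t-s}(y,Qz')$. Let $j=\min(s,t-s)$, so that $1\le j\le\log_qn$. Apart from the centering term $q^j/(dn)$, the factor with index $j$ counts $j$-step walks from a prescribed half-edge in which some arc has its head at the vertex of $x$ or of $x'$. Expose the pairing along each of the $q^j$ possible walks. With probability $1-O(j^2/n)$, all heads are new vertices different from those two. So this factor has expected modulus $O(j^2q^j/n)$.

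The other factor is at most $n^\eta q^{(t-j)/2}$ in modulus. Since $q^j\le n$, each product contributes $O(j^2n^\eta\omega_t)$. This proves (9).

By Markov's inequality, whp $\Sigma_t=\sum_{x\sim y}|B_t(x,Qy)|\le n^{1+3\eta}\omega_t$ for all $t$. Now
$$B_t(x,x)=\sum_{y\sim x}B_{t-1}(x,Qy),\qquad B_t(x,Qx)=\sum_{y,y'\sim Qx}B_{t-2}(y,Qy'),$$
for $t\ge1$ and $t\ge2$ respectively. The first identity gives $\sum_x|B_t(x,x)|\le\Sigma_{t-1}$. By the second, $C_t=\sum_x|B_t(x,Qx)|$ satisfies $C_t\le qC_{t-2}+q\Sigma_{t-2}$. As $C_0=1$, $C_1=q$ and $\omega_t=q\,\omega_{t-2}$, inequality (8) follows. ∎

The next lemma collects the facts on small subgraphs that we need. The removal of long paths in its proof is taken from [1] and [7].

**Lemma 12.** *(i) Whp every ball of radius $\frac16\log_qn+1$ contains at most one cycle, and all but $o(n)$ of these balls are trees.*

*(ii) For every $c>0$ there is $\beta_0\in(0,\frac16]$ such that whp the following holds for all $\ell\le\beta_0\log_qn$. Every subgraph $H$ with at most $n^{1-c}$ vertices has a set $\mathcal U$ of arcs with two properties:*

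- *each vertex is the tail of at most one arc of $\mathcal U$;*
- *for each $s\le\ell$ and each arc $y$, at most $\ell+2$ of the $s$-step walks in $H$ start outside $\mathcal U$ and end with $y$.*

**Proof.** (i) Exposing a ball takes $O(n^{1/6})$ steps, each of which closes a cycle with probability $O(n^{-5/6})$. So a cycle is closed at least once with probability $O(n^{-2/3})$, and at least twice with probability $O(n^{-4/3})$.

(ii) For $i\le n^{1-c}$, the probability that some $i$ vertices span at least $i+j$ edges of a uniform pairing is at most
$$\binom ni2^{di}(2i/n)^{i+j}\le(2^{d+1}e)^i(2n^{-c})^j.$$
Take $j=\lfloor Ci/\log n\rfloor+1$ with a large constant $C$, and sum over $i$. We see that whp every subgraph with $i\le n^{1-c}$ vertices has at most $i+Ci/\log n$ edges.

Suppose that such a subgraph has $i+j$ edges, minimum degree at least two, and no component which is a cycle. Suppressing its vertices of degree two leaves at most $3j$ edges. One of them replaces at least $\log n/(3C)$ original edges. For small $\beta_0$ we thus find $2\ell+4$ consecutive vertices of degree two. We call them a *block*.

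Hence $H$ can be dismantled by repeating three operations.

- Delete a vertex of degree at most one, and put its outgoing arc, if there is one, into $\mathcal U$.
- Delete a component which is a cycle, and put one cyclic orientation of it into $\mathcal U$.
- Delete a block. Call its middle edge *broken*. For each of its vertices, put into $\mathcal U$ the outgoing arc directed away from the broken edge.

Call the arcs of $\mathcal U$ *up* and their reverses *down*. Every arc is up, down or broken, and an up arc cannot be a successor of a down arc.

Consider a walk with at most $\ell$ steps. A broken arc followed by up arcs stays inside its block. So does a sequence of down arcs followed by a broken arc. The blocks are disjoint paths, and therefore the walk contains at most one broken arc.

Suppose that the last arc of the walk is not down. Then either all its arcs are up, or it consists of $i$ up arcs, some down arcs, a broken arc, and some up arcs. In the second case the walk is determined by its first arc, its length and $i\in\{0,\dots,\ell\}$. So at most $\ell+2$ such walks have a given first arc and a given length. Reversing the walks proves (ii). ∎

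Fix $\beta\in(0,\frac16]$ and let $\ell=\lfloor\beta\log_qn\rfloor$. For $S\subseteq\Omega$, let $\Gamma(S)$ be the set of last arcs of the walks with at most $\ell$ steps which start in $S$. Thus $|\Gamma(S)|\le2q^\ell|S|$. The following lemma is the main probabilistic step. It says that $B_tg$ is small on nearly all of $\Gamma(S)$, even when $S$ and $g$ are chosen after the graph.

**Lemma 13.** *For every $\varepsilon>0$, whp the following holds for all $a\ge1$ and all $t$. If $|S|\le a$ and $g$ has at most $a$ nonzero entries, then at most $n^\varepsilon a$ arcs $x\in\Gamma(S)$ satisfy*
$$|(B_tg)(x)|>q^{2\ell}\omega_t\|g\|_2. \tag{10}$$

**Proof.** We may assume that $\varepsilon<\beta/10$ and $a\le dn^{1-\varepsilon}$. For $t=0$, only arcs in the support of $g$ can satisfy (10), so let $t\ge1$. Call a pairing *good* if it is simple and satisfies (6) and (8). Call $g$ a *grid vector* if $\|g\|_2\le2$ and its entries lie in $n^{-3}\mathbb Z$.

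*Step 1: an independent pairing.* Let $Q^*$ be a pairing, with associated objects $B_s^*$ and $\Gamma^*$. For a grid vector $g$ and $x\in\Omega$, let $\mathcal H(Q^*,g,x)$ be the set of all $x'$ such that
$$|(B^*_sg')(x')|\ge q^{3\ell/2}\omega_s$$
for some $1\le s\le2\log_qn$ and some $g'\in\{g,\ e_x,\ e_{Q^*x},\ e_{x'},\ e_{Q^*x'}\}$.

Suppose that $Q^*$ is good. For each $s$ and each of the five choices of $g'$, the sum of the left side over $x'$ is $O(n^{1+\varepsilon}\omega_s)$. This follows from (6) for the first three choices and from (8) for the last two. So $|\mathcal H(Q^*,g,x)|\le nq^{-\ell}$.

Let $\tau$ be another pairing, and write $b=\lceil a\log^2n\rceil$. Call $(Q^*,\tau)$ *tame* if, for all $a$, all $S$ with $|S|\le a$, and all grid vectors $g$ with at most $a$ nonzero entries, fewer than $2b$ arcs $x\in\Gamma^*(S)$ have $\tau x\in\mathcal H(Q^*,g,x)$.

Let $Q^*$ be good and $\tau$ uniform. Among $2b$ such arcs, some $b$ lie in distinct pairs of $\tau$. So the probability of failure for given $a,S,g$ is at most
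$$\binom{2q^\ell a}{b}q^{-\ell b}\le2^{-b}.$$
There are $n^{O(a)}$ choices of $S$ and $g$. Hence $(Q^*,\tau)$ is tame with probability $1-o(1)$.

*Step 2: perturbing the graph.* Let $Q$ and $\tau$ be independent uniform pairings. Put $p=n^{-\varepsilon/4}$ and $r=\lceil12/\varepsilon\rceil$. Independently, each pair of $\tau$ receives one of the labels $1,\dots,r$, each with probability $p$, and otherwise remains unlabelled. For $I\subseteq\{1,\dots,r\}$, let $Q_I$ be $Q$ conjugated by all the transpositions of $\tau$ whose label is in $I$.

Each $Q_I$ is uniform and independent of $\tau$, and the pair $(Q,Q_I)$ is exchangeable. A given loop or double edge survives the conjugation with probability $1-O(p)$. So the probability that $Q$ is simple and $Q_I$ is not tends to zero.

By Step 1, Corollary 10 and Lemma 11, whp the pairing $Q$ therefore has the following properties: it is good, it satisfies Lemma 12(i), and
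$$\Pr\bigl(\text{all }(Q_I,\tau)\text{ are tame}\mid Q\bigr)=1-o(1). \tag{11}$$

Fix such a $Q$, and suppose that the conclusion fails for some $a,t,S,g$. Normalize $g$ and round it to a grid vector. The arcs which satisfied (10) now have $|(B_tg)(x)|\ge\frac12q^{2\ell}\omega_t$.

For each of these arcs $x$, choose a walk from $S$ to $x$ with at most $\ell$ steps. Discard $x$ if this walk uses the edge of $x$ before its last arc. In that case the edge lies on the unique cycle near the start of the walk, or on the path from the start to that cycle. So only $O(\ell a)$ arcs are discarded, and the set $Z$ of remaining arcs has $|Z|\ge n^\varepsilon a/2$.

*Step 3: witnesses.* Call $x\in Z$ a *witness* if its pair in $\tau$ is labelled and, for some $I$, the arc $x$ belongs to the set $\Gamma(S)$ of the pairing $Q_I$ and $\tau x\in\mathcal H(Q_I,g,x)$. We claim that each $x\in Z$ is a witness with probability at least $p/2$.

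Put $x'=\tau x$. Let $W$ be the set of half-edges of the edges which precede $x$ in its walk. With probability $1-o(1)$ we have $x'\notin W\cup\{Qx\}$, and all pairs of $\tau$ which meet $W\cup\{Qx,Qx'\}$ are unlabelled.

Form $Q'$ and $\Delta$ as in (7). By (6) and (7), there are $s$ with $1\le s\le t$ and $g'\in\{g\}\cup\{e_z:z\in\Delta\}$, not depending on the labels, such that
$$|(B'_sg')(x')|\ge\frac{q^{2\ell}\omega_s}{O(n^\varepsilon\log n)}\ge2^rq^{3\ell/2}\omega_s. \tag{12}$$

Let $Q'_I$ be $Q'$ conjugated by the transpositions with label in $I$, other than $(x\,x')$. Let $\psi(I)$ be the value of $(B_sg')(x')$ in the pairing $Q'_I$. We show that, with probability $1-o(1)$,
$$\sum_I(-1)^{|I|}\psi(I)=0. \tag{13}$$

The centering term is the same for all $I$, so it cancels. An $s$-step walk from $x'$ is specified by one of $q^s\le n^2$ sequences of choices among the successors. Follow one such sequence in all the pairings $Q'_I$. This inspects, adaptively, the labels of $O(\log n)$ pairs. If some label $i$ is never seen, the walks for $I$ and $I\cup\{i\}$ coincide for all $I$, and their contributions to (13) cancel. All $r$ labels are seen with probability $O(p\log n)^r\le n^{-3+o(1)}$. A union bound over the sequences proves (13).

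By (12) and (13), some nonempty $I$ has $|\psi(I)|\ge q^{3\ell/2}\omega_s$. Nothing so far depends on the label of $\{x,x'\}$. With probability at least $p$ that label lies in $I$, and then $Q_I=Q'_I$. In this case the walk from $S$ to $x$ survives in $Q_I$, and $\Delta=\{x,x',Q_Ix,Q_Ix'\}$. Hence $x$ is a witness, and the claim follows.

The number of witnesses thus has mean at least $p|Z|/2$. It is at most the number of elements of $Z$ in labelled pairs, whose second moment is at most $2(rp|Z|)^2$. By the Paley–Zygmund inequality, there are at least $p|Z|/4\ge n^{3\varepsilon/4}a/8$ witnesses with probability at least $1/(32r^2)$.

On the other hand, if all $(Q_I,\tau)$ are tame, there are at most $2^{r+1}b=O(a\log^2n)$ witnesses. This contradicts (11). ∎

We can now prove the mixing inequality. Compared with (6), it gains a factor of about $\sqrt{n/a}$ on vectors with $a$ nonzero entries, at the price of a term that does not grow with $t$. The separation of typical and exceptional terms is in the spirit of Kahn and Szemerédi [11].

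**Theorem 14.** *For every $\delta>0$, whp all $f,g\in\mathbb R^\Omega$ and all $t\le2\log_qn$ satisfy*
$$|f^TB_tg|\le n^\delta\Bigl(\|f\|_1\|g\|_1+\omega_t\bigl(\|f\|_1\|g\|_2+\|f\|_2\|g\|_1\bigr)\Bigr).$$

**Proof.** We may assume $\delta<1$. Let $c=\delta/8$, let $\beta=\min(\beta_0,c/2)$ with $\beta_0$ from Lemma 12, and let $\varepsilon=\beta c/10$. Assume (6) and the conclusions of Lemmas 12 and 13. Put
$$\Phi_t(f,g)=\|f\|_1\|g\|_1+n^{2c}\omega_t\bigl(\|f\|_1\|g\|_2+\|f\|_2\|g\|_1\bigr).$$
Let $K_t\ge1$ be the least number such that $|f^TB_tg|\le K_t\Phi_t(f,g)$ for all $f,g$ with entries in $\{0,\pm1\}$.

Any $f$ is the integral over $u>0$ of the vectors $\operatorname{sgn}(f)1_{|f|>u}$. Their $\ell^1$ norms integrate to $\|f\|_1$, and their $\ell^2$ norms integrate to at most $\sqrt{1+\log dn}\,\|f\|_2$. So arbitrary vectors satisfy
$$|f^TB_tg|\le K_t\,\Phi_t(f,g)\log n. \tag{14}$$
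It suffices to prove $K_t\le n^c$. For $t<\ell$ we have $K_t\le q^\ell$, since the entries of $B_t$ have modulus at most $q^t$.

Let $t\ge\ell$. Let $f,g$ have entries in $\{0,\pm1\}$ and supports of sizes $a,b$. Since $f^TB_tg=(Qg)^TB_t(Qf)$, we may assume $a\ge b$. If $a>n^{1-2c}$, then (6) gives $|f^TB_tg|\le n^{\varepsilon+c}\omega_t\,a\sqrt b\le\Phi_t(f,g)$.

Otherwise let $S$ be the support of $f$, and let $H$ be the subgraph induced by the ends of the arcs of $\Gamma(S)$. It has at most $n^{1-c}$ vertices, so Lemma 12(ii) supplies a set $\mathcal U$.

Stop each walk from $S$ at its first arc outside $\mathcal U$, or after $\ell$ steps if it has not stopped before. Let $f_s(y)$ be the sum of $f(x_0)$ over the walks $x_0,\dots,x_s=y$ which stop at step $s$. By (5),
$$f^TB_tg=\sum_{s=0}^{\ell}f_s^TB_{t-s}\,g .$$
Each arc has at most one successor in $\mathcal U$, so $\|f_s\|_1\le qa$. Also $\|f_s\|_\infty\le q^s$, and hence $\|f_s\|_2^2\le q^{s+1}a$. We distinguish two kinds of terms.

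Case (i): $s\ge\varepsilon\log_qn$. The bounds above give $\Phi_{t-s}(f_s,g)\le q\,\Phi_t(f,g)$. By (14), the term has modulus at most $qK_{t-s}\Phi_t(f,g)\log n$.

Case (ii): $s<\varepsilon\log_qn$. Then $s<\ell$, so $f_s$ vanishes on $\mathcal U$. The term equals $u^TB_{t-\ell}\,g$, where $u=(B^T)^{\ell-s}f_s$. The vector $u$ is supported on $\Gamma(S)$ and has $\|u\|_1\le q^\ell a$. By Lemma 12(ii), $\|u\|_\infty\le(\ell+2)n^\varepsilon$.

Write $u=u'+u''$, where $u'$ is the restriction of $u$ to the arcs which satisfy (10) with $t-\ell$ in place of $t$. There are at most $n^\varepsilon a$ of them by Lemma 13. Hence
$$\Phi_{t-\ell}(u',g)\le(\ell+2)n^{2\varepsilon}\Phi_t(f,g),$$
and we bound $u'^TB_{t-\ell}\,g$ by (14). The other part satisfies
$$|u''^TB_{t-\ell}\,g|\le q^{3\ell}\omega_t\,a\sqrt b\le\Phi_t(f,g).$$

Altogether, for $t\ge\ell$,
$$K_t\le(\log n)^4\max\Bigl(n^{2\varepsilon}K_{t-\ell},\ \max_{\varepsilon\log_qn\le s\le\ell}K_{t-s}\Bigr).$$
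This recursion ends after at most $2/\varepsilon$ rounds, and its first alternative occurs at most $(2+o(1))/\beta$ times. Therefore $K_t\le n^{\beta+4\varepsilon/\beta+o(1)}\le n^c$. ∎

## 5. The lower bound for random regular graphs

**Theorem 15.** *Fix $0<\alpha<1$ and $\rho$ with $q^{-1/2}<\rho<q^{-\alpha/(1+\alpha)}$. Let $T=\lfloor(1+\alpha)\log_qn\rfloor$ and*
$$X=\sum_{t=0}^T(-\rho)^tA_t\Pi .$$
*For a random $d$-regular graph, whp $f^TXf\ge-n^{-\alpha}\|f\|_1^2$ for all $f\in\mathbb R^V$.*

**Proof.** Put $K=n^\alpha$, and define $\gamma$ by $\rho^{1+\alpha}=q^{-\alpha-\gamma}$. Then $0<\gamma<(1-\alpha)/2$, and
$$\rho^T=O(n^{-\gamma}/K),\qquad\rho^t\omega_t=O\bigl(n^{-\gamma}/\sqrt K\bigr)\quad(t\le T). \tag{15}$$
Take $\beta_0$ from Lemma 12 with $c=\gamma/2$. Let $\beta=\min(\beta_0,\gamma/4)$ and $\ell=\lfloor\beta\log_qn\rfloor$. Choose $0<\varepsilon<\gamma/4$ so small that $\rho^\ell=O(n^{-2\varepsilon})$. Assume (6), the conclusions of Lemmas 12 and 13, and that of Theorem 14 with $\delta=\gamma/3$.

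The recurrence for $A_t$ gives
$$\bigl((1+q\rho^2)I+\rho A\bigr)X=(1-\rho^2)I+R, \tag{16}$$
where
$$R=-(1-\rho^2)J/n-(-\rho)^{T+1}A_{T+1}\Pi+q(-\rho)^{T+2}A_T\Pi .$$
Write $\|f\|_*=\|f\|_2+\|f\|_1/\sqrt K$. By Theorem 14, (5) and (15), all vectors of the appropriate dimensions satisfy
$$|f^TRg|\le n^{-\gamma/2}\|f\|_*\|g\|_*,\qquad\rho^T|f^TB_Tg|\le n^{-\gamma/2}\|f\|_*\|g\|_*. \tag{17}$$

*Step 1: an extremal vector.* Let $f$ minimize $f^TXf$ subject to $\|f\|_1\le1$. Suppose that the minimum is $-\lambda$ with $\lambda>1/K$. Then $\|f\|_1=1$. Put $h=Xf$. Minimality gives $h^T(f'-f)\ge0$ whenever $\|f'\|_1\le1$. Together with $h^Tf=-\lambda$, this yields
$$\|h\|_\infty\le\lambda,\qquad h_v=-\lambda\operatorname{sgn}f_v\ \text{ whenever }f_v\ne0. \tag{18}$$

Multiply (16) by $f$ on both sides. By (17) and (18) we get $(1-\rho^2)\|f\|_2^2\le O(\lambda)+o(\|f\|_2^2+\lambda)$. Hence
$$\|f\|_*=O(\sqrt\lambda).$$

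Let $a$ be the size of the support of $f$. Then $1\le a\|f\|_2^2=O(a\lambda)$. By (6) and (15) we have $\|X\|^2=O(T^2n^{1+2\varepsilon-2\gamma}/K)$. Since $a\lambda^2\le\|h\|_2^2\le\|X\|^2\|f\|_2^2$, it follows that $a\le n^{1-\gamma}$.

Let $H$ be induced by the vertices within distance $\ell+1$ of the support of $f$. It has $O(q^\ell a)\le n^{1-c}$ vertices, so Lemma 12(ii) supplies a set $\mathcal U$. A vector of signs on the vertices or on the arcs of $H$ has $*$-norm $O(q^\ell a\sqrt\lambda)$. Put $g=QPf$, so that $g(x)$ is the value of $f$ at the head of $x$. Then (17) gives
$$\sum_{v\in H}|(Rf)_v|+\rho^T\sum_{x\text{ arc of }H}|(B_Tg)(x)|=O(n^{-\gamma/4}a\lambda). \tag{19}$$

*Step 2: a maximum principle.* For an arc $x$ from $u$ to $v$, put $\xi(x)=h_v+\rho h_u$. Then $|\xi(x)|\le2\lambda$, and (16) reads
$$\xi(x)+\rho\,(B\xi)(x)=(1-\rho^2)f_v+(Rf)_v .$$
If $f_v\neq0$, then by (18) the numbers $\xi(x)$ and $f_v$ have opposite signs, and $|\xi(x)|\ge(1-\rho)\lambda$. So we may drop the term with $f_v$, and every arc $x$ with head $v$ satisfies
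$$|\xi(x)|\le\rho\sum_{y\text{ successor of }x}|\xi(y)|+|(Rf)_v|. \tag{20}$$

For each $v$ in the support of $f$, choose an arc with head $v$ which has no successor in $\mathcal U$. If an arc of $\mathcal U$ leaves $v$, we take its reverse; otherwise any arc with head $v$ will do. Let $S$ be the set of these $a$ arcs. By Lemma 12(ii), for every $s\le\ell$ each arc ends at most $\ell+2$ of the $s$-step walks from $S$. Iterate (20) $\ell$ times, sum over $S$, and use (19). The result is
$$(1-\rho)\,a\lambda\le(\ell+2)\,\rho^\ell\sum_{x\in\Gamma(S)}|\xi(x)|+o(a\lambda). \tag{21}$$

*Step 3: the sum in (21) is small.* Let $x$ be an arc from $u$ to $v$. Split the walks from $v$ according to whether they go first to $u$. This gives
$$(A_t\Pi f)_v=(B_tg)(x)+(B_{t-1}g)(Qx),$$
where the last term is absent for $t=0$. The same formula holds for $u$, with $x$ and $Qx$ exchanged. In $h_v+\rho h_u$ all terms at $Qx$ but one cancel, and we are left with
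$$\xi(x)=\sum_{t=0}^Tc_t\,(B_tg)(x)-(-\rho)^{T+1}(B_Tg)(Qx),\qquad|c_t|\le\rho^t. \tag{22}$$

The vector $g$ has $da$ nonzero entries, and $\|g\|_2=O(\sqrt\lambda)$. By Lemma 13, at most $(T+1)n^\varepsilon da$ arcs of $\Gamma(S)$ satisfy (10) for some $t\le T$. On these arcs we use $|\xi|\le2\lambda$.

On each of the other arcs, (15) bounds the sum over $t$ in (22) by $O(Tq^{2\ell}n^{-\gamma}\lambda)$. There are $O(q^\ell a)$ such arcs, and $q^{3\ell}\le n^{3\gamma/4}$. The last term of (22) is covered by (19). Hence
$$\sum_{x\in\Gamma(S)}|\xi(x)|=O(Tn^\varepsilon a\lambda).$$
Since $\rho^\ell=O(n^{-2\varepsilon})$, the right side of (21) is $o(a\lambda)$. This is a contradiction. ∎

**Proof of Theorem 2.** The upper estimates follow from Theorems 8 and 9 and Lemma 1.

For the lower estimates, fix $\rho$ with $q^{-1/2}<\rho<q^{-\alpha/(1+\alpha)}$. Choose $\alpha'\in(\alpha,1)$ with $\rho<q^{-\alpha'/(1+\alpha')}$, and let $X$ be the matrix of Theorem 15 for $\alpha'$. Fix an integer $s\ge1$ and put $Y=A_sXA_s$. Whp every $f$ with at most $k$ nonzero entries satisfies
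$$f^TYf\ge-n^{-\alpha'}\|A_sf\|_1^2\ge-O(n^{\alpha-\alpha'})\|f\|_2^2 .$$
So $Y+\eta_nI$ is $k$-positive for some $\eta_n\to0$.

Let $\ell_0=\lfloor\frac16\log_qn\rfloor$, and let $V_0$ be the set of vertices whose ball of radius $\ell_0$ is a tree. By Lemma 12(i), whp $|V_0|=n-o(n)$. Let $u,v$ be within distance $s+1$ of a vertex of $V_0$. The terms with $t\le\ell_0/2$ contribute $(-\rho)^{\operatorname{dist}(u,v)}+o(1)$ to $X_{uv}$. By Theorem 14 with a small $\delta$, and by (15), the other terms contribute
$$O\Bigl(n^\delta\sum_{\ell_0/2<t\le T}\rho^t(1+\omega_t)\Bigr)=o(1).$$

Therefore $Y_{vv}=y_0+o(1)$ and $Y_{uv}=y_1+o(1)$ for $v\in V_0$ and every neighbour $u$ of $v$. Here $y_0$ and $y_1$ are the diagonal entry and the edge entry of $A_s\bigl(\sum_t(-\rho)^tA_t\bigr)A_s$ on the infinite $d$-regular tree. Identity (1) holds entrywise on the tree, and gives
$$(1+q\rho^2)y_0+\rho d\,y_1=(1-\rho^2)\,dq^{s-1}.$$

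The number $y_0$ is the sum of $(-\rho)^{\operatorname{dist}(u,v)}$ over the ordered pairs of vertices in a sphere of radius $s$. All these distances are even, and at least $q^{2s}$ of them equal $2s$. So $y_0\ge(q\rho)^{2s}$, and
$$\frac{y_1}{y_0}=-\frac{q\rho+1/\rho}{d}+O\bigl((q\rho^2)^{-s}\bigr).$$

Restrict $Y+\eta_nI$ to $V_0$, rescale it to unit diagonal, and add an identity block on $V\setminus V_0$. The resulting matrix is $k$-positive, and equals $y_1/y_0+o(1)$ on all but $o(m)$ edges. Taking $\rho$ close to $q^{-\alpha/(1+\alpha)}$ and then $s$ large makes $y_1/y_0$ arbitrarily close to $-\theta(\alpha)$. This proves the lower estimate for $\varphi_k$, and Lemma 1 gives the one for $\sigma_k$. ∎

Theorem 2 determines $\varphi_k/m$ in the limit, but it determines $\sigma_k/m-\frac12$ only within a factor $\pi/2$. For the explicit graphs of Corollary 5, the exponents in our lower and upper estimates differ by a constant factor. We close with these two questions.

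**Problem.** *Does $\sigma_k/m$ converge for random $d$-regular graphs and $k=\lfloor n^\alpha\rfloor$, and is the limit $\frac12+(\frac12-o(1))\,\theta(\alpha)$ as $d\to\infty$? Do the non-bipartite graphs of [16] attain the bound of Theorem 8?*

## References

[1] S. Arora, B. Bollobás, L. Lovász and I. Tourlakis, Proving integrality gaps without knowing the linear program, *Theory of Computing* **2**(2006), 19–51.

[2] B. Barak, P. Raghavendra and D. Steurer, Rounding semidefinite programming hierarchies via global correlation, in: *Proc. 52nd FOCS*, 2011, 472–481.

[3] H. Bass, The Ihara–Selberg zeta function of a tree lattice, *Internat. J. Math.* **3**(1992), 717–797.

[4] G. Blekherman, S. S. Dey, M. Molinaro and S. Sun, Sparse PSD approximation of the PSD cone, *Mathematical Programming* **191**(2022), 981–1004.

[5] B. Bollobás, A probabilistic proof of an asymptotic formula for the number of labelled regular graphs, *European J. Combin.* **1**(1980), 311–316.

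[6] C. Bordenave, A new proof of Friedman's second eigenvalue theorem and its extension to random lifts, *Ann. Sci. Éc. Norm. Supér.* **53**(2020), 1393–1439.

[7] M. Charikar, K. Makarychev and Y. Makarychev, Integrality gaps for Sherali–Adams relaxations, in: *Proc. 41st STOC*, 2009, 283–292.

[8] C. Delorme and S. Poljak, Laplacian eigenvalues and the maximum cut problem, *Mathematical Programming* **62**(1993), 557–574.

[9] W. Fernandez de la Vega and C. Kenyon-Mathieu, Linear programming relaxations of maxcut, in: *Proc. 18th SODA*, 2007, 53–61.

[10] J. Friedman, A proof of Alon's second eigenvalue conjecture and related problems, *Mem. Amer. Math. Soc.* **195**(2008), no. 910.

[11] J. Friedman, J. Kahn and E. Szemerédi, On the second eigenvalue in random regular graphs, in: *Proc. 21st STOC*, 1989, 587–598.

[12] M. X. Goemans and D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *J. ACM* **42**(1995), 1115–1145.

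[13] S. B. Hopkins, T. Schramm and L. Trevisan, Subexponential LPs approximate Max-Cut, in: *Proc. 61st FOCS*, 2020; arXiv:1911.10304.

[14] J. Huang and H.-T. Yau, Spectrum of random $d$-regular graphs up to the edge, *Comm. Pure Appl. Math.* **77**(2024), 1635–1723.

[15] P. K. Kothari and A. D. Lin, An approximate Cauchy–Schwarz inequality and improved bounds for Sherali–Adams refutation of semirandom CSPs, arXiv:2608.18048, 2026.

[16] A. Lubotzky, R. Phillips and P. Sarnak, Ramanujan graphs, *Combinatorica* **8**(1988), 261–277.

[17] R. O'Donnell and T. Schramm, Sherali–Adams strikes back, in: *Proc. 34th Computational Complexity Conference*, 2019; arXiv:1812.09967.

[18] S. Poljak, Polyhedral and eigenvalue approximations of the max-cut problem, in: *Sets, Graphs and Numbers* (Budapest, 1991), Colloq. Math. Soc. János Bolyai **60**, North-Holland 1992, 569–581.

[19] S. Poljak and F. Rendl, Nonpolyhedral relaxations of graph-bisection problems, *SIAM J. Optim.* **5**(1995), 467–487.

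[20] H. D. Sherali and W. P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math.* **3**(1990), 411–430.
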